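# A Short Proof of the Convergence Theorem for Generalized Alternating Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many variants of the EM algorithm can be described as procedures that reduce an information divergence over pairs of distributions and parameters. The generalized alternating minimization (GAM) convergence theorem of Gunawardana and Byrne gives conditions under which every accumulation point of such a procedure minimizes the divergence in each argument separately. Its published proof appeals to Zangwill's convergence theorem. We give a self-contained proof in five sentences, with no extraction of subsequences, no argument by contradiction and no auxiliary lemma. The points from which one step can stay at or above the limiting divergence form a compact set. This set contains the iterates, and hence their accumulation points, and the theorem follows. The same reasoning gives short treatments of incremental EM and variational EM.

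**Keywords:** EM, alternating minimization, convergence, point-to-set maps, Zangwill's theorem

## 1. Introduction

The expectation-maximization (EM) algorithm (Dempster et al., 1977) is a standard way to fit statistical models to incomplete data. Its convergence theory (Wu, 1983) starts from the fact that no iteration lowers the likelihood. Variants that alter the E step, such as incremental EM (Neal and Hinton, 1998) and variational EM (Jordan et al., 1999), lose this property. They do remain monotonic in the divergence that underlies the alternating minimization view of EM (Csiszár and Tusnády, 1984).

Gunawardana and Byrne (2005) built the generalized alternating minimization (GAM) framework on this observation. Their main result, Theorem 3 of their paper, locates the accumulation points of a GAM procedure. They prove it by checking the hypotheses of the convergence theorem of Zangwill (1969), so that the limiting argument is contained in the cited result.

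We know of three ways to supply that argument. The first and shortest is Zangwill's, which takes a convergent subsequence of iterates, refines it until the successors converge as well, and compares the two limits. The second is the invariance principle of LaSalle (1976), in the set-valued form given by Cortés et al. (2005, Theorem C.1). It first establishes that the set of accumulation points is weakly invariant. The third, due to Polak (1969), requires descent to be uniform in a neighborhood of each non-solution; Meyer (1977) and Huard (1979) give related conditions. To use it here, one must first derive that uniformity from the GAM hypotheses.

We instead write down one compact set that contains the iterates, and read the theorem off its definition. Among the three approaches, this is closest to the last, since the complement of our set is an open set on which every step falls below the limiting divergence. The topological fact we use is classical: under a closed relation on a compact space, the inverse image of a closed set is closed (Berge, 1963). Akin (2023, Section 2) obtains it by projection, as we do, and uses it to show that the critical points of a Lyapunov function form a closed set. Our contribution is only the choice of the set and the resulting proof. Zangwill's argument is already short, so the saving is modest, and we say exactly which steps it consists of.

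In Section 2 we fix the notation and assumptions. In Section 3 we prove the theorem and derive its consequences for likelihood and for procedures composed of several steps. Sections 4 and 5 apply the method to incremental EM and variational EM, and Section 6 concludes.

## 2. EM and the GAM Framework

We recall the setting of Gunawardana and Byrne (2005). Section 2.1 describes the divergence, and Section 2.2 the procedures that reduce it.

### 2.1 Models and Divergence

Let $X$ be the complete variable, and let $Y$ be a function of $X$ with observed value $\hat y$. The models $P_{X;\theta}$ are indexed by a metric space $\Theta$, typically a subset of $\mathbb R^r$. Let $\mathcal D$ be any family of distributions of $X$, with the total variation metric. For a pair $z=(Q,\theta)\in\mathcal D\times\Theta$ we write

$$
d(z)=D(Q\,\|\,P_{X;\theta})=\sum_x q(x)\log\frac{q(x)}{p_X(x;\theta)}\;\ge 0 .
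$$

The standing assumptions are as follows.

- **(Q1)** $X$ is discrete.
- **(Q2)** Every probability $p_X(x;\theta)$ is positive.
- **(Q3)** Every probability $p_X(x;\theta)$ depends continuously on $\theta$.
- **(Q4)** The function $d$ is finite and continuous.

Gunawardana and Byrne state (Q4) as a consequence of the other assumptions and use it in their proof. It is a consequence when $X$ takes finitely many values. When $X$ takes infinitely many values it has to be assumed, because the theorem is false without it (Appendix A).

The *desired family* $\mathcal D_0$ consists of all distributions under which $Y=\hat y$ with probability one. Write $\pi(\theta)=P_{X|Y=\hat y;\theta}$ for the posterior. For $Q\in\mathcal D_0$, factoring $p_X$ into likelihood and posterior gives

$$
d(Q,\theta)=D(Q\,\|\,\pi(\theta))-\log p_Y(\hat y;\theta). \tag{1}
$$

Thus $\pi(\theta)$ is the only minimizer of $d(\cdot,\theta)$ over $\mathcal D_0$. Both $p_Y(\hat y;\theta)$ and $\pi(\theta)$ are continuous in $\theta$. This follows from (Q2) and (Q3), since probability mass functions that converge pointwise to a probability mass function also converge in total variation (Scheffé's lemma).

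### 2.2 GAM Procedures

EM alternates a forward step, which minimizes $d$ over $Q\in\mathcal D_0$, with a backward step, which minimizes $d$ over $\theta$. A GAM procedure replaces the two by a point-to-set map $FB$ that need only reduce $d$. We call the elements of $FB(z)$ the *successors* of $z$. The solution set is

$$
\Gamma=\Big\{(Q,\theta):\; Q\in\operatorname*{argmin}_{Q'\in\mathcal D}d(Q',\theta),\quad \theta\in\operatorname*{argmin}_{\xi\in\Theta}d(Q,\xi)\Big\}.
$$

## 3. Convergence of GAM Procedures

Strict descent outside $\Gamma$ is not enough to bring a procedure to $\Gamma$. A small example shows what can go wrong and suggests the proof.

**Example 1** *Let the only model be a fair coin, and let $\mathcal D$ consist of the coins with bias $q\in[\frac12,1]$. The divergence is strictly increasing in $q$, and $\Gamma=\{\frac12\}$. Let the successor of $q$ be $\frac12(q+\frac34)$ if $q>\frac34$, and $\frac12$ otherwise. Every step from outside $\Gamma$ lowers the divergence, yet the iterates started at $q=1$ converge to $\frac34\notin\Gamma$.*

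*The points whose successor has divergence at least the limiting value $d(\frac34)$ form the interval $(\frac34,1]$. This set contains every iterate, but it is not closed, and it misses their limit.*

Under the hypotheses of the theorem the corresponding set is compact, and nothing more needs to be shown.

### 3.1 The Convergence Theorem

**Definition 1** *A point-to-set map $H$ is* closed on *a set $K$ if $w\in H(z)$ whenever $z_n\to z\in K$, $w_n\to w$ and $w_n\in H(z_n)$ for all $n$.*

In particular, the pairs $(z,w)\in K\times K$ with $w\in H(z)$ then form a closed subset of $K\times K$.

**Theorem 2 (GAM Convergence Theorem; Gunawardana and Byrne, 2005)** *Let $FB$ be a point-to-set map from $\mathcal D\times\Theta$ to itself such that, whenever $w\in FB(z)$,*

$$
\text{(GAM)}:\quad d(w)\le d(z),\qquad\qquad \text{(EQ)}:\quad d(w)=d(z)\ \Longrightarrow\ z\in\Gamma .
$$

*Let $\Theta$ and $\mathcal D'\subseteq\mathcal D$ be compact, put $K=\mathcal D'\times\Theta$, and assume that*

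*(i) $FB(z)\subseteq K$ for every $z\in K$;*

*(ii) $FB$ is closed on $K$.*

*Let $z^{(t+1)}\in FB(z^{(t)})$ for all $t\ge0$, with $z^{(k)}\in K$ for some $k$. Then $d(z^{(t)})$ converges to a limit $D^*$, and every accumulation point $z^*$ of the sequence satisfies $d(z^*)=D^*$ and $z^*\in\Gamma$.*

**Proof** By (GAM) the nonnegative numbers $d(z^{(t)})$ decrease to a limit $D^*$, and by continuity $d(z^*)=D^*$. By (ii) and the continuity of $d$, the set

$$
E=\{(z,w)\in K\times K:\; w\in FB(z),\ d(w)\ge D^*\}
$$

is closed in $K\times K$, so $E$ is compact, and so is its projection $C$ onto the first factor. For $t\ge k$ we have $(z^{(t)},z^{(t+1)})\in E$ by (i), and therefore $z^{(t)}\in C$. Since $C$ is closed it contains $z^*$, which means that some $w\in FB(z^*)$ has $d(w)\ge D^*=d(z^*)$. By (GAM) this is an equality, and (EQ) gives $z^*\in\Gamma$. ■

Beyond the convergence of monotone sequences, the proof uses only the first properties of compact sets: they are closed, and their finite products, closed subsets and continuous images are compact. It needs (Q4) only on $K$.

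For comparison, Zangwill's proof begins with the same first sentence and then proceeds as follows.

1. It supposes that $z^*\notin\Gamma$ and chooses a subsequence converging to $z^*$.
2. It extracts a further subsequence along which the successors converge to a point $w^*$.
3. It passes to the limit in the iteration to get $w^*\in FB(z^*)$.
4. It observes that $w^*$ is a second accumulation point, so that $d(w^*)=D^*$, contradicting strict descent.

That argument constructs a successor of $z^*$ which is itself an accumulation point. The theorem needs only a successor with $d(w)\ge D^*$. Every iterate already has such a successor, and within $K$ having one is a closed condition. The four steps are therefore replaced by the compactness of $E$, and $z^*$ is the only accumulation point that is ever considered.

For completeness we derive the consequence for likelihood, following Corollary 4 of Gunawardana and Byrne (2005) and making explicit the differentiability that it uses.

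**Corollary 3 (Convergence in Likelihood)** *Let $\mathcal D=\mathcal D_0$. Suppose that $z^{(t)}=(Q^{(t)},\theta^{(t)})$ eventually stays in a compact set $K$ and satisfies the conclusions of Theorem 2. Then, for each accumulation point $(Q^*,\theta^*)$:*

*(a) $p_Y(\hat y;\theta^*)=e^{-D^*}$, and $p_Y(\hat y;\theta^{(t)})\to e^{-D^*}$.*

*(b) If $\theta^*$ is interior to $\Theta\subseteq\mathbb R^r$, and $d(Q^*,\cdot)$ and $p_Y(\hat y;\cdot)$ are differentiable there, then $\theta^*$ is a stationary point of the likelihood.*

**Proof** Membership in $\Gamma$ gives $Q^*=\pi(\theta^*)$, so $D^*=-\log p_Y(\hat y;\theta^*)$ by equation (1). For $\varepsilon>0$, the subset of $K$ on which $|p_Y(\hat y;\theta)-e^{-D^*}|\ge\varepsilon$ is compact and contains no accumulation point. It is therefore visited only finitely often, which proves (a).

The function $d(Q^*,\cdot)$ is minimized at $\theta^*$, by the definition of $\Gamma$. So is $d(Q^*,\cdot)+\log p_Y(\hat y;\cdot)$, which by equation (1) is nonnegative and vanishes there. Both gradients are zero at $\theta^*$, and subtracting them proves (b). ■

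In applications, $FB$ is composed of several steps. The proof of Theorem 2 handles this case directly, with chains in place of pairs. Following Meyer (1976), we call a point-to-set map $T$ *strictly monotonic* if $w\in T(z)$ and $w\ne z$ imply $d(w)<d(z)$.

**Proposition 4** *Let $K\subseteq\mathcal D\times\Theta$ be compact. Let $T_1,\dots,T_m$ be point-to-set maps from $K$ to itself that are closed on $K$ and never increase $d$, and let $T_1,\dots,T_{m-1}$ be strictly monotonic. Consider a sequence in $K$ generated by $T_m\circ\dots\circ T_1$. Its divergences converge to a limit $D^*$, and for every accumulation point $z^*$ and every $j$, some $w\in T_j(z^*)$ satisfies $d(w)=d(z^*)=D^*$.*

**Proof** As before, the divergences decrease to $D^*=d(z^*)$. The set

$$
\{(w_0,\dots,w_m)\in K^{m+1}:\; w_j\in T_j(w_{j-1})\text{ for }1\le j\le m,\ \ d(w_m)\ge D^*\}
$$

is compact. Its projection onto the first factor contains every iterate, and hence $z^*$. A chain in this set with $w_0=z^*$ satisfies

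$$
D^*=d(w_0)\ge d(w_1)\ge\dots\ge d(w_m)\ge D^*,
$$

so equality holds throughout. Strict monotonicity gives $w_0=\dots=w_{m-1}=z^*$, and we take $w=w_j$. ■

## 4. Convergence of Incremental EM

Suppose that $X=(X_1,\dots,X_n)$ has independent components under every model, and that $Y=(Y_1,\dots,Y_n)$ with $Y_i$ a function of $X_i$. The posterior is then a product $\pi(\theta)=\prod_i\pi_i(\theta)$. Incremental EM (Neal and Hinton, 1998) maintains a product distribution $Q=\prod_iQ_i$ in $\mathcal D=\mathcal D_0$. Its $j$th forward step $F_j$ replaces $Q_j$ by $\pi_j(\theta)$ and changes nothing else. One iteration is

$$
FB=B\circ F_n\circ\dots\circ B\circ F_1 .
$$

We make the same assumptions on the backward step $B$ as Gunawardana and Byrne (2005, Section 4). It is closed and strictly monotonic, it does not change $Q$, and it can leave $(Q,\theta)$ fixed only if $\theta$ minimizes $d(Q,\cdot)$. An exact M step with a unique solution qualifies. In particular it is closed, because its output $\theta'$ is defined by the closed conditions $d(Q,\theta')\le d(Q,\xi)$, $\xi\in\Theta$.

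**Proposition 5 (Gunawardana and Byrne, 2005)** *If $\Theta$ is compact, the conclusions of Theorem 2 and Corollary 3 hold for incremental EM.*

**Proof** The family $\mathcal D'=\{\prod_i\pi_i(\xi_i):\xi_1,\dots,\xi_n\in\Theta\}$ is a continuous image of $\Theta^n$, so $K=\mathcal D'\times\Theta$ is compact. The procedure is in $K$ after one iteration, and each step maps $K$ into itself. The step $F_j$ is a continuous function on $K$, hence closed. By equation (1),

$$
d(Q,\theta)=\sum_i D(Q_i\,\|\,\pi_i(\theta))-\log p_Y(\hat y;\theta).
$$

Thus $F_j$ lowers $d$ by exactly $D(Q_j\,\|\,\pi_j(\theta))$, and so it is strictly monotonic.

Now apply Proposition 4 at an accumulation point $(Q^*,\theta^*)$. Its conclusion for the steps $F_j$ gives $Q_j^*=\pi_j(\theta^*)$ for all $j$, so that $Q^*=\pi(\theta^*)$. Its conclusion for $B$ shows that $\theta^*$ minimizes $d(Q^*,\cdot)$. Hence $(Q^*,\theta^*)\in\Gamma$, and Corollary 3 applies. ■

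## 5. Convergence of Variational EM

Variational EM (Jordan et al., 1999) takes $\mathcal D$ to be a tractable subfamily of $\mathcal D_0$ and iterates

$$
Q^{(t+1)}\in\operatorname*{argmin}_{Q\in\mathcal D}d(Q,\theta^{(t)}),\qquad
\theta^{(t+1)}\in\operatorname*{argmin}_{\theta\in\Theta}d(Q^{(t+1)},\theta). \tag{2}
$$

Ordinary EM is the case $\mathcal D=\mathcal D_0$. Gunawardana and Byrne (2005, Section 5) apply their theorem to this iteration when the forward step is unique. It is known from the theory of block coordinate descent that exact minimization over two blocks does not require uniqueness (Grippo and Sciandrone, 2000; Tseng, 2001). In our terms, the reason is that a suitable closed set can be written down without reference to the map.

**Proposition 6** *For any sequence in $\mathcal D\times\Theta$ satisfying (2), the divergences converge to a limit $D^*$, and every accumulation point $z^*\in\mathcal D\times\Theta$ satisfies $d(z^*)=D^*$ and $z^*\in\Gamma$.*

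**Proof** The divergences again decrease to $D^*=d(z^*)$. The set

$$
C=\{(Q,\theta):\; d(Q',\theta)\ge D^*\text{ and }d(Q,\xi)\ge D^*\text{ for all }Q'\in\mathcal D,\ \xi\in\Theta\}
$$

is an intersection of closed subsets of $\mathcal D\times\Theta$. It contains $z^{(t)}$ for $t\ge1$, because

$$
d(Q',\theta^{(t)})\ge d(Q^{(t+1)},\theta^{(t)})\ge d(z^{(t+1)})\ge D^*
\quad\text{and}\quad
d(Q^{(t)},\xi)\ge d(z^{(t)})\ge D^* .
$$

Hence $z^*\in C$. Since $d(z^*)=D^*$, this says that $z^*\in\Gamma$. ■

Here $\Gamma$ is defined relative to the variational family. When $\mathcal D\neq\mathcal D_0$, its points need not be stationary in likelihood, as Gunawardana and Byrne show.

## 6. Conclusion

We have proved the GAM convergence theorem without appealing to a general convergence theorem. Having a successor whose divergence is at least the limiting value is a closed condition, so it passes from the iterates to their accumulation points, where it rules out strict descent. The same idea, applied to chains of steps, gives the convergence of incremental EM. Applied to the inequalities that define exact minimization, it gives the convergence of EM and variational EM.

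## Appendix A. Continuity of the Divergence Is Needed

We show that Theorem 2 can fail under (Q1)–(Q3) alone. Let $\Theta$ be a single point, let $Y$ be constant, and let $p_X(x)=2^{-x-1}$ for $x=0,1,2,\dots$. Take logarithms to base 2, and write $h$ for the binary entropy and $\delta_x$ for the point mass at $x$. For $m\ge2$ put

$$
R_m=(1-m^{-2})\,\delta_0+m^{-2}\,\delta_{m^2+m}.
$$

Then $R_m\to\delta_0$ in total variation, while

$$
d(\delta_0)=1,\qquad d(R_m)=2+m^{-1}-h(m^{-2}).
$$

Since $h(m^{-2})=o(m^{-1})$, there are indices $m_0<m_1<\cdots$ along which $d(R_{m_t})$ decreases strictly to 2.

Let $\mathcal D=\mathcal D'=\{\delta_0\}\cup\{R_{m_t}:t\ge0\}$. This family is compact, and $\Gamma=\{\delta_0\}$. Let $FB$ fix $\delta_0$ and send $R_{m_t}$ to $R_{m_{t+1}}$. This is a continuous function satisfying (GAM), (EQ), (i) and (ii). The divergences along the sequence started at $R_{m_0}$ tend to 2, but its only accumulation point has divergence 1.
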